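# Debugging a DAG Optimally, and the Price of Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin showed that a directed acyclic graph on $n$ nodes with $d$ incorrect or missing edges can be corrected in polynomial time using $d+1$ equivalence queries and $O(d\log n)$ requests for hints. We reduce the number of requests to $O(d\log(2n^2/d))$, with the same number of equivalence queries and still in deterministic polynomial time. The total is optimal up to a constant factor for all $n$ and $d$.

We also address her open problem of graphs with cycles. The same total number of queries suffices there if time is unlimited, but the other two guarantees fail. With polylogarithmically many hints per error, $\Omega(\log n/\log\log n)$ equivalence queries per error can be necessary. Under the planted clique conjecture, no polynomial time algorithm achieves even $d^{7/6-\epsilon}(\log n)^{O(1)}$ queries.

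## 1 Introduction

A learner often starts from a hypothesis that is partly right, and its effort should then depend on how much is wrong. Angluin [2] studied this question for reachability in directed acyclic graphs (DAGs), a special case of learning Horn sentences with hints. Her Theorem 3 corrects $d$ errors in polynomial time with at most $d+1$ equivalence queries and $O(d\log n)$ requests for hints. Her lower bound matches this for graphs with $O(n^{2-\epsilon})$ edges. It does not settle denser graphs, and she lists graphs with cycles as open.

Our main result, Theorem 4, replaces $\log n$ by $\log(2n^2/d)$, and Theorem 8 shows that nothing better is possible. The gain occurs when $d=n^{2-o(1)}$, which is the range her lower bound leaves. For example, if $d=n^2/\log n$, both her bound and exhaustive search give order $n^2$ queries, while ours is $O(n^2\log\log n/\log n)$. Theorems 9–11 treat graphs with cycles.

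We know of no earlier improvement of the bound in [2]. Later work on theory revision [8,9] has a similar aim, but concerns Boolean formulas and queries about truth assignments. Partial orders and graphs have been reconstructed from reachability queries without an initial graph [7,12], and total orders from counterexamples [1]. A saving of our kind is familiar in group testing from Hwang's algorithm [11], and is available when the items have known dependencies [4]. Here the dependencies are the edges of the graph being debugged, and they may be wrong.

Graphs are directed and have no loops unless we say otherwise. We write $x\rightsquigarrow y$ in $G$ if $G$ has a path, possibly of length zero, from $x$ to $y$. Two graphs on the same nodes are *equivalent* if they have the same relation $\rightsquigarrow$. Logarithms are to base 2, and debugging algorithms are deterministic.

## 2 Formulation of the debugging problem

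We use the model of [2]. The input is a DAG $G_0$ on a set $V$ of $n$ nodes. The goal is to output a DAG equivalent to a hidden DAG $G_*$ on $V$. Two kinds of queries are allowed.

1. An *equivalence query* names a DAG $G$. The reply is "yes" if $G$ and $G_*$ are equivalent. If not, it is a *counterexample*, a pair $(x,y)$ with $x\rightsquigarrow y$ in exactly one of them.

2. A *request for a hint* names a pair $(x,y)$ of distinct nodes. The reply is "no path" if $x\not\rightsquigarrow y$ in $G_*$, and "edge" if $(x,y)$ is an edge of $G_*$. In the remaining case it is an interior node of some path from $x$ to $y$ in $G_*$.

An adversary chooses among the legal replies.

Call $(x,y)$ *true* if $x\rightsquigarrow y$ in $G_*$, and *false* otherwise. To *test* a pair is to request a hint for it and note only whether it is true.

## 3 A homely motivation

Suppose you inherit an outdated chart of course prerequisites at a large university. Students complain when it misleads them, and the registrar will answer one question about a pair of courses per visit. If the chart has a single error, naming it takes about $2\log n$ bits. If one pair in a thousand is in error, the list of corrections takes about a dozen bits per entry, however large the university. You would like the same discount on visits to the registrar. The difficulty is that your guide to choosing questions is the chart itself.

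## 4 The debugging algorithm

### 4.1 Incorrect and missing edges

An edge of $G_0$ is *incorrect* if it is a false pair. Let $C$ be $G_0$ without its incorrect edges. An edge $(x,y)$ of $G_*$ is *missing* if $x\not\rightsquigarrow y$ in $C$. Incorrect and missing edges are called *errors*. Their number $d$ is the quantity $d(G_0)$ of [2], and the algorithm is not told its value. Put
$$\Lambda=d\log(2n^2/d),$$
with $\Lambda=0$ if $d=0$.

**Lemma 1** *Adding the missing edges to $C$ gives a graph that is equivalent to $G_*$ and differs from $G_0$ in exactly $d$ ordered pairs. In particular, $d\le n(n-1)$.*

Every edge of this graph is true. Every edge of $G_*$ is either missing or spanned by a path in $C$. This proves equivalence. A missing edge cannot belong to $G_0$, since it would then belong to $C$. Q.E.D.

### 4.2 Description of subprocedures

The algorithm maintains a current DAG $G$, a set $Q$ of true pairs awaiting investigation, and a set $M$ of edges of $G_*$ waiting to be added to $G$. It works in *phases*, each with an integer parameter $K\ge2$. A phase may spend $O(\log K)$ requests per error, plus an overhead of $O((n^2/K)\log K)$.

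#### The procedure *Start-Phase*$(K)$

Partition $V$ into at most $K$ *blocks*, each of size at most $\lceil n/K\rceil$. Test every ordered pair of distinct nodes in a common block. This takes at most $n(\lceil n/K\rceil-1)\le n^2/K$ requests. Also clear the tables of Section 5.2.

#### The procedure *Remove-Incorrect*$(x,y)$

The input is a false pair with $x\rightsquigarrow y$ in $G$. We use the binary search of [2], after first shortening the path without queries. The sequence below is renumbered whenever it changes.

1. Let $x_0,\dots,x_\ell$ be a path from $x$ to $y$ in $G$.
2. While some $x_i$ and $x_j$ share a block, where $j\ge i+2$ and $(i,j)\ne(0,\ell)$, do the following. If $(x_i,x_j)$ is true, drop the nodes strictly between them. Otherwise keep only $x_i,\dots,x_j$.
3. While $\ell>1$, let $j=\lceil\ell/2\rceil$ and test $(x_0,x_j)$. Keep $x_0,\dots,x_j$ if the pair is false, and $x_j,\dots,x_\ell$ if it is true.
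4. Delete $(x_0,x_1)$ from $G$.

**Lemma 2** *Remove-Incorrect deletes a false edge of $G$ using at most $\lceil\log 2K\rceil$ requests.*

Throughout the procedure, $(x_0,x_\ell)$ is false, and each consecutive pair is either true or an edge of $G$. Hence the final pair is a false edge of $G$.

When step 2 ends, no block contains three of $x_0,\dots,x_{\ell-1}$, because two of the three would be nonconsecutive. Thus $\ell\le2K$ when step 3 begins. Q.E.D.

#### The procedure *Narrow*$(x,y)$

The input is a true pair in $Q$ with $x\not\rightsquigarrow y$ in $G$. A call has one of four outcomes.

- *Deletion.* One false edge is deleted from $G$.
- *Edge.* The pair $(x,y)$ is removed from $Q$, and an edge $(s,t)$ of $G_*$ is put in $M$.
- *Split.* The pair $(x,y)$ is replaced in $Q$ by two true pairs $(s,z)$ and $(z,t)$.
- *Idle.* None of $G$, $Q$ and $M$ changes.

In the second and third outcomes, $(x,s)$ and $(t,y)$ are true, and no new pair is joined by a path in $G$. The following lemma is proved in Section 5.

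**Lemma 3** *Each call to Narrow takes time polynomial in $n$ and has one of these outcomes. Suppose that at most $j$ of the calls in an initial part of a phase are not idle. Then $O(j+n^2/K)$ of the calls are idle, and all the calls together make $O((j+n^2/K)\log K)$ requests.*

### 4.3 The main procedure

Define the *tally*
$$g=(\text{number of edges deleted})+(\text{number of edges ever put in }M)+|Q|.$$

#### The procedure *Debug*$(G_0)$

1. Set $G=G_0$, $Q=M=\emptyset$ and $D=1$. Call *Start-Phase*$(2n^2)$.
2. If $g=D$, double $D$ and call *Start-Phase*$(\lceil2n^2/D\rceil)$.
3. If $Q$ is nonempty, call *Narrow* on one of its pairs and go to step 2.
4. If $M$ is nonempty, choose $(x,y)\in M$. If $y\rightsquigarrow x$ in $G$, call *Remove-Incorrect*$(y,x)$, and otherwise move $(x,y)$ from $M$ to $G$. In either case go to step 2.
5. Make an equivalence query with $G$. On "yes", output $G$ and halt. On a counterexample $(x,y)$, call *Remove-Incorrect*$(x,y)$ if $x\rightsquigarrow y$ in $G$, and otherwise put $(x,y)$ in $Q$. Go to step 2.

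**Theorem 4** *For all DAGs $G_0$ and $G_*$, Debug outputs a DAG equivalent to $G_*$ in time polynomial in $n$. It makes at most $d+1$ equivalence queries and $O(d\log(2n^2/d))$ requests for hints.*

An edge is added only if it closes no cycle, so $G$ remains a DAG. The call in step 4 has a false pair as input because $G_*$ is acyclic. Only true edges are added and only false ones are deleted. Hence $G$ always contains $C$, and the deleted edges are distinct incorrect edges of $G_0$.

We next show that $g\le d$. Consider the period from a counterexample that is put in $Q$ until $Q$ is empty again. No edge is added to $G$ in this period. By the description of the outcomes of *Narrow*, the pairs in $Q\cup M$ are true and are not joined by paths in $G$. Moreover, they can be listed as $(x_1,y_1),\dots,(x_r,y_r)$ with every $(y_i,x_{i+1})$ true.

For each listed pair choose a path in $G_*$, taking the edge itself for a pair in $M$. Each chosen path has an edge $(u,v)$ with $u\not\rightsquigarrow v$ in $G$. This edge is missing, since $G$ contains $C$. The $r$ edges so obtained are distinct, because the paths are successive pieces of a walk in an acyclic graph. They also differ from the edges put in $M$ in earlier periods, all of which are now in $G$.

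By induction on the periods, the last two terms of $g$ sum to at most the number of missing edges. These terms do not change outside such periods, so $g\le d$ always.

The tally never decreases, and each pass through steps 3–5 raises it by at most one. Every counterexample raises it. Hence there are at most $d+1$ equivalence queries.

If $d=0$, the blocks are singletons and no request is made, so suppose $d\ge1$. We always have $g\le D\le2d<2n^2$. It follows that
$$2\le K\le 4n^2/D\qquad\text{and}\qquad n^2/K\le D/2.$$
In one phase, at most $D$ passes raise the tally, at most $D$ put an edge in $M$, and at most $D$ move an edge from $M$ to $G$. Every other pass is the final query or an idle call. By Lemmas 2 and 3, the phase has $O(D)$ passes and makes $O(D\log(8n^2/D))$ requests, including those of *Start-Phase*.

The function $D\log(8n^2/D)$ is increasing for $D\le2n^2$. Counting phases backward from $i=0$, phase $i$ has $D\le2d/2^i$. The total number of requests is therefore of order at most
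$$\sum_{i\ge0}\frac{2d}{2^i}\left(\log\frac{4n^2}{d}+i\right)=O(\Lambda).$$
There are $O(d)$ passes in all, each taking polynomial time, and the procedure halts only on the reply "yes". Q.E.D.

## 5 The *Narrow* procedure

### 5.1 Some motivation

Let $R(u)$ be the set of nodes reachable from $u$ in the current graph $G$, and $P(u)$ the set of nodes from which $u$ is reachable. Both contain $u$.

The procedure *Find-Missing* of [2] searches $R(x)$ and $P(y)$ by repeatedly halving them at critical nodes, and splits the problem when a hint falls outside both. We retain these two ideas. To save queries, we first cut the sets down to size polynomial in $K$.

If $(u,y)$ is false and the edges of $G$ can be trusted, then $(a,y)$ is false for every $a\in R(u)$. One test thus disposes of a large group of pairs, and there would be room for few such tests in the whole run. But one deletion may destroy the reason for discarding very many pairs. Restoring them all after each deletion can lead to testing the same pairs over and over.

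We therefore *mark* the pair $(a,y)$ each time a group test discards it, and presume it false once it has $K^2$ marks. The presumption will sometimes be wrong. To limit this, we test $(u,a)$ itself whenever a positive reply would prove $K$ new pairs false. A false pair $(u,a)$ can then cause only about $K$ wrong marks before each further one exposes an incorrect edge. Since a wrong presumption takes $K^2$ wrong marks, there are few wrong presumptions.

### 5.2 Marking and trimming

Three tables persist throughout a phase:

- a set $F$ of pairs known to be false, initially empty;
- a counter $c(a,y)$ for each pair, initially zero;
- a set of nodes $W(u,a)$ for each pair, initially empty.

A call to *Narrow* has local nodes $s,t$ and local sets of nodes $X,U$. The set $X$ holds the candidates for replacing $s$. Whenever *Remove-Incorrect* is called below, the whole call to *Narrow* then ends with the outcome *deletion*.

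#### The procedure *Record*$(u,y,S)$

Here $(u,y)$ is false and $S\subseteq R(u)$. Put $(u,y)$ in $F$. Then, for each $a\in S$ in turn:

1. Increase $c(a,y)$ by one and put $y$ in $W(u,a)$. We call this *making the mark* $(u,a,y)$.
2. Let $B=\{v\in W(u,a):(a,v)\notin F\}$. If $|B|\ge K$, test $(u,a)$. If that pair is true, put $(a,v)$ in $F$ for all $v\in B$. If it is false, call *Remove-Incorrect*$(u,a)$.

Note that $v\in W(u,a)$ implies $(u,v)\in F$. It follows by induction that $F$ contains only false pairs. It also follows that $B$ is empty when $a=u$.

#### The procedure *Trim*$(\theta)$

To *advance to* a node $u\in X$ means to set $s=u$ and replace $X$ by $(X\cap R(u))-\{u\}$.

While some $u\in X$ has $|X\cap R(u)|\ge\theta$, choose the last such $u$ in a topological order of $G$ and test $(u,t)$.

1. If $(u,t)$ is true, test $(s,u)$. If that pair is true, advance to $u$. Otherwise call *Remove-Incorrect*$(s,u)$.
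2. If $(u,t)$ is false, first call *Record*$(u,t,X\cap R(u))$, provided *Trim* was called from step 1 of *Narrow*. Then, in any case, put $u$ in $U$ and replace $X$ by $X-R(u)$.

Define
$$w(X)=\max_{u\in X}|X\cap R(u)|,\qquad w(\emptyset)=0.$$
When *Trim* returns, $w(X)<\theta$. By the choice of $u$, an iteration that advances is the last one.

Each of these objects has a *mirror image*, obtained by reversing all edges and pairs and exchanging $s$ with $t$. The mirror images of $R$, $X$ and $U$ are $P$, $Y$ and $U'$. The mirror procedures *Trim*$'$ and *Record*$'$ use separate tables $F',c',W'$. Thus *Trim*$'$ tests pairs $(s,v)$ with $v\in Y$ and moves $t$ backward. It calls *Record*$'$ only when called from step 2 of *Narrow*.

### 5.3 Detailed description of *Narrow*

#### The procedure *Narrow*$(x,y)$

1. Set $s=x$, $t=y$, $U=\{u:(u,y)\in F\}$, and
$$X=\{a\in R(x)-\{x\}:c(a,y)<K^2\}-\bigcup_{u\in U}R(u).$$
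Call *Trim*$(K^3)$.

2. Set $s_0=s$, $U'=\{v:(s_0,v)\in F'\}$, and
$$Y=\{b\in P(y)-\{y\}:c'(s_0,b)<K^2\}-\bigcup_{v\in U'}P(v).$$
Call *Trim*$'(K^3)$.

3. Request a hint for $(s,t)$. If the reply is "edge", end with the outcome *edge*. Otherwise the reply is a node $z$. If $z\notin R(s)\cup P(t)$, end with the outcome *split*.

4. If $z\in R(s)$, perform the first action that applies.

   (a) If $z\in X$, advance to $z$. Call *Trim*$((|X|+1)/2)$ with the new $X$, and go to step 3.

   (b) If $c(z,y)=K^2$, reset $c(z,y)$ to zero and end with the outcome *idle*.

   (c) Choose $u\in U$ with $z\in R(u)$, and call *Remove-Incorrect*$(u,z)$.

5. If $z\in P(t)$, perform the mirror image of step 4, with $c'(s_0,z)$ in place of $c(z,y)$.

### 5.4 Analysis of *Narrow*

We prove Lemma 3 in three parts. Observe that $G$ changes only at the very end of a call. Also, a counter is increased at most once in a call, and only if it was below $K^2$. Hence no counter exceeds $K^2$.

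#### Correctness conditions

1. $x\rightsquigarrow s$ and $t\rightsquigarrow y$ in both $G$ and $G_*$, and $(s,t)$ is true. Once $s_0$ is defined, $(s_0,s)$ is true.
2. $(u,t)$ is false for every $u\in U$.
3. $X\subseteq R(s)-\{s\}$. Every other node $a$ of $R(s)-\{s\}$ has $c(a,y)=K^2$ or lies in $R(u)$ for some $u\in U$.

**Lemma 5** *These conditions hold from their initialization until the call ends, as do the mirror images of conditions 2 and 3. Every step can be carried out, and the outcomes are as described in Section 4.2. A counter is reset only for a true pair.*

The conditions hold initially by definition.

We advance to $u$ only when $u\in R(s)$ and both $(s,u)$ and $(u,t)$ are true, as shown by two tests or by a hint. This preserves condition 1 and does not affect condition 2. Since $G$ is acyclic, $R(u)-\{u\}\subseteq R(s)-\{s\}$, and no node of the former set leaves $X$. This preserves condition 3. If $(s,v)$ is false and $(s,u)$ is true, then $(u,v)$ is false, so the mirror image of condition 2 is preserved. The mirror image of condition 3 is unaffected.

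The only other change to $X$ and $U$ removes $R(u)$ from $X$ and puts $u$ in $U$, for a false pair $(u,t)$. This also preserves the conditions. The mirror operations are symmetric.

By condition 1, the reply in step 3 is not "no path". Also $s\not\rightsquigarrow t$ in $G$, since otherwise $x\rightsquigarrow y$ in $G$. Thus the outcomes *edge* and *split* have the required properties.

In step 4, the pairs $(z,t)$ and $(t,y)$ are true, so the pair $(z,y)$ of step 4(b) is true. In step 4(c), the node $u$ exists by condition 3. Since $(u,t)$ is false and $(z,t)$ is true, $(u,z)$ is false, as *Remove-Incorrect* requires. Step 5 is symmetric, using the truth of $(s_0,s)$. The other calls to *Remove-Incorrect* are on pairs joined in $G$ that have just tested false. Q.E.D.

Call a request *exceptional* if it is made in an iteration of *Trim* or *Trim*$'$ that calls *Record* or *Record*$'$, and is not made by *Remove-Incorrect*.

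**Lemma 6** *A call to Narrow takes polynomial time and makes $O(\log K)$ requests that are not exceptional.*

Step 1 makes at most two such requests outside *Remove-Incorrect*, and leaves $w(X)<K^3$.

Suppose step 4(a) begins with $w(X)=w$, where necessarily $w\ge1$. After advancing, $|X|\le w-1$. The threshold $\theta=(|X|+1)/2$ is therefore at most $w/2$. Removing $\theta$ or more nodes from $X$ leaves fewer than $\theta$, so *Trim* performs at most one iteration. It makes at most two tests and leaves $w(X)<w/2$.

Hence step 4(a) is executed at most $3\log K+1$ times. The same bounds hold for step 2 and the mirror image of step 4(a). Finally, *Remove-Incorrect* is called at most once.

Each iteration of a trimming procedure shrinks $X$ or $Y$ or ends the call, and all the sets involved can be computed by graph search. The time is thus polynomial. Q.E.D.

**Lemma 7** *Suppose at most $j$ calls in an initial part of a phase end in a deletion. Then the number of idle calls and the number of exceptional requests in this part are both $O(j+n^2/K)$.*

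By symmetry it suffices to consider the tables $F,c,W$. After *Record*$(u,y,S)$ is called, $(u,y)$ is in $F$. The node $u$ is then excluded from $X$ in the rest of this call to *Narrow*, and in every later call with second argument $y$. Hence no mark is made twice.

Call a mark $(u,a,y)$ *wrong* if $(a,y)$ is true. In that case $(u,a)$ is false, because $(u,y)$ is false. Moreover $(a,y)$ never enters $F$, so $y$ belongs to the set $B$ whenever that set is subsequently computed for $(u,a)$.

For fixed $(u,a)$, the $K$th wrong mark and every later one is therefore followed at once by a deletion, which ends the call. So there are at most
$$Kn^2+j$$
wrong marks.

By Lemma 5, a reset erases from its counter $K^2$ marks, all of them wrong. Each mark is erased at most once. The number of resets, and hence of idle calls, is at most
$$(Kn^2+j)/K^2\le n^2/K+j.$$

Every mark has either been erased or is still counted by a counter. There are thus at most $K^2n^2+Kn^2+j$ marks in all. A call to *Record* makes at least $K^3$ marks unless it is cut short by a deletion. The number of calls to *Record* is therefore at most
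$$\frac{K^2n^2+Kn^2+j}{K^3}+j\le\frac{2n^2}{K}+2j.$$

Each of these calls is preceded by one exceptional test in *Trim*. A test inside *Record* either adds at least $K$ new pairs to $F$ or leads to a deletion. There are at most $n^2/K+j$ such tests. Q.E.D.

Lemmas 5–7 give Lemma 3, and the proof of Theorem 4 is complete.

## 6 A matching lower bound

The following is the construction of [2, Section 6.2], with the length of the paths left free.

**Theorem 8** *Let $r=\lfloor n/2\rfloor$ and $1\le d\le r^2/4$. There is a DAG $G_0$ on $n$ nodes such that every debugging algorithm can be forced to make $\Omega(d\log(2n^2/d))$ queries by a DAG $G_*$ for which there are $d$ errors.*

Let $G_0$ consist of $N=\lceil d/r\rceil$ disjoint paths of $L=\lfloor r/N\rfloor$ nodes each, together with isolated nodes, $r$ of which are called sinks. If $d\le r$ then $L=r\ge2$. Otherwise $L\ge\lfloor r^2/(2d)\rfloor\ge2$. In both cases $\lfloor\log L\rfloor=\Omega(\log(2n^2/d))$.

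Fix $d$ distinct pairs consisting of a path $v_1,\dots,v_L$ and a sink $y$. For each, $G_*$ has one additional edge $(v_i,y)$. The adversary keeps an interval of possible values of $i$, initially $[1,L]$.

A request $(v_k,y)$ is answered $v_{k+1}$ if $k$ is below the interval, "no path" if $k$ is above it, and "edge" if the interval is $\{k\}$. In the remaining case, the adversary first shrinks the interval to the larger of its parts strictly below and strictly above $k$, and then answers by these rules. The answers to all other requests do not depend on the hidden indices.

Suppose an equivalence query is made while some interval has at least two elements. The adversary divides that interval as evenly as possible into parts $i<k$ and $i\ge k$. It returns $(v_k,y)$ and keeps the part that makes this a counterexample.

Each query changes at most one interval, reducing its size from $\ell$ to at least $\lfloor\ell/2\rfloor$. Different indices give inequivalent graphs, so the algorithm cannot stop before all the intervals are singletons. This takes at least $d\lfloor\log L\rfloor$ queries. Q.E.D.

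For $d>r^2/4$ we have $\Lambda=O(n^2)$, and the theorem already gives instances with at most $d$ errors that need $\Omega(n^2)$ queries. Thus the worst case number of queries for at most $d$ errors is $\Theta(\Lambda)$ throughout the range.

## 7 Graphs with cycles

Now let $G_0$, $G_*$ and the proposed graphs be arbitrary. Errors are defined as before, and Lemma 1 still holds. One may require hints to lie on simple paths, or only on walks. Our results hold under both conventions: the upper bound uses only tests, and the adversaries use only simple paths.

### 7.1 The total number of queries

The next theorem applies known methods. It uses the halving algorithm [15], with the trade between kinds of queries introduced in [6]. As in [10], short certificates let us keep the hypotheses within the class. Here a certificate is a violation of transitivity.

**Theorem 9** *For every $h\ge3$, arbitrary graphs can be debugged in exponential time with $O(1+\Lambda/\log h)$ equivalence queries and $O(h\Lambda)$ tests.*

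First propose $G_0$, so that we may assume $d\ge1$. Give each graph that differs from $G_0$ in $j$ ordered pairs the weight
$$2^{-j-1}\Big/\binom{n(n-1)}{j}.$$
The total weight is less than one, and the graph of Lemma 1 has weight $2^{-O(\Lambda)}$. Whenever the truth or falsity of a pair is learned, discard the graphs that disagree. The graph of Lemma 1 is never discarded.

Let $\pi(x,y)$ be the fraction of the remaining weight on graphs with $x\rightsquigarrow y$. If some pair has $1/h\le\pi(x,y)\le1-1/h$, test it. This multiplies the remaining weight by at most $1-1/h$.

Otherwise propose the graph whose edges are the pairs of distinct nodes with $\pi>1-1/h$. If $(x,y)$ and $(y,z)$ are such pairs, then $\pi(x,z)>1-2/h\ge1/h$, and hence $\pi(x,z)>1-1/h$. So the proposed graph has $x\rightsquigarrow y$ exactly when $\pi(x,y)>1-1/h$. A counterexample therefore multiplies the remaining weight by at most $1/h$. Both bounds follow. Q.E.D.

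Taking $h=3$ and using Theorem 8, the optimal total is $\Theta(\Lambda)$ for arbitrary graphs as well.

### 7.2 The number of equivalence queries

**Theorem 10** *Let $h\ge1$ be an integer and $1\le d\le n/2$. Suppose an algorithm for arbitrary graphs makes at most $hd$ requests whenever there are $d$ errors. Then on some instance with $d$ errors it makes at least*
$$d\left(\lfloor\log_{h+1}(n/6)\rfloor-1\right)$$
*equivalence queries.*

Let $H=\lfloor\log_{h+1}(n/6)\rfloor$, which we may assume is positive. Take a complete $(h+1)$-ary tree of depth $H$, directed away from the root. Give each internal node $v$ a *twin* $v'$, with edges in both directions between $v$ and $v'$, and edges from $v'$ to the children of $v$. This uses at most $3(h+1)^H\le n/2$ nodes. The other nodes of $G_0$ are isolated, and $d$ of them are called sinks. The graph $G_*$ adds, for each sink, an edge to it from one leaf.

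For each sink $y$ the adversary keeps a current tree node, initially the root, below which the leaf will lie. When a node becomes current, all its children become *candidates*. When only one candidate remains, it becomes current.

A request $(u,y)$ with $u$ reachable from a candidate is answered "no path", and that candidate is dropped. For every other $u$ the truth of $(u,y)$ is already determined. If it is true and $u$ is not a leaf, the adversary answers with the twin of $u$, which lies on a simple path from $u$ to $y$. All remaining requests have an answer that is legal for every remaining choice of leaves.

At an equivalence query, the adversary picks a sink $y$ that still has a candidate $v$, and returns $(v,y)$. If the proposed graph has $v\rightsquigarrow y$, it drops $v$. Otherwise it makes $v$ current.

The algorithm cannot stop until all current nodes are leaves, which takes $dH$ descents. Each descent uses an equivalence query or $h$ requests, and no query serves two descents. At most $d$ descents can be made by requests alone. Q.E.D.

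In particular, keeping to $d+1$ equivalence queries can cost $n^{\Omega(1)}$ hints per error. For $d\le n/2$ and $\log^2n\le h\le n^{1/3}$, Theorems 9 and 10 show that with $h$ hints per error the optimal number of equivalence queries is $\Theta(d\log n/\log h)$. For the upper bound, apply Theorem 9 with a parameter of order $h/\log n$.

### 7.3 Polynomial time

The *planted clique conjecture*, arising from [13,14], concerns two distributions on undirected graphs with $N$ vertices. The first is uniform. In the second, a uniform graph is drawn and a uniformly random set of $\lceil N^{1/2-\delta}\rceil$ vertices is made a clique. We need only the following weak form: for every fixed $0<\delta<1/2$, no randomized polynomial time algorithm distinguishes the two with error probability tending to zero. By complementation, we may plant an independent set instead. The use of this conjecture to separate efficient from inefficient learners follows work such as [5].

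**Theorem 11** *Assume the planted clique conjecture, and let $0\le\gamma<1/6$ and $c$ be constants. No polynomial time algorithm debugs arbitrary graphs with $O((d+1)^{1+\gamma}\log^c n)$ queries. This holds even if there are no incorrect edges and every simple cycle has length two.*

Suppose there is such an algorithm. We regard its output as one last equivalence query. We first describe a random instance, then turn the algorithm into a predictor, and finally use the predictor to detect a planted set.

#### The instance

Choose $\delta>0$ with $(3/2+3\delta)(1+\gamma)<7/4-\delta$. Let $m=N+2$, and put
$$p=m^{-1/4},\qquad\lambda=\ln(1/p),\qquad\rho=m^{-1/2-2\delta},\qquad q=m^{7/4-\delta}.$$

A *couple* is a two-element subset of $[m]=\{1,\dots,m\}$. Draw a Poisson number, with mean $\lambda/\rho^2$, of independent subsets of $[m]$, called *clubs*. Each club contains each element independently with probability $\rho$. The number of clubs containing a given couple is Poisson with mean $\lambda$, and so is zero with probability $p$.

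Independently draw sets of couples $A$ and $B$, including each couple independently with probabilities $p$ and $1/2$, respectively. Define
$$Z=\{f\in B:f\text{ lies in no club}\},\qquad\Pi=A\cup Z.$$
Let $\mathcal S$ consist of the nonempty clubs, together with the couples of $\Pi-Z$ that lie in no club. A couple of $\Pi$ lies in a member of $\mathcal S$ exactly when it is not in $Z$.

The expected total size of the members of $\mathcal S$ is at most $\lambda m/\rho+p^2m^2=O(m^{3/2+2\delta}\log m)$. Call the draw *good* if this total is at most $m^{3/2+3\delta}$. By Markov's inequality, the draw is good with probability $1-o(1)$.

The graph $G_0$ depends only on $\Pi$. It has nodes $a_u,a'_u,b_u$ for $u\in[m]$, and $3m^2$ isolated *spare* nodes. The twins $a_u$ and $a'_u$ are joined in both directions. Both have an edge to $b_v$ whenever $u=v$ or $\{u,v\}\notin\Pi$.

To obtain $G_*$, assign a distinct spare node to each $S\in\mathcal S$. For every $u\in S$, add edges to that node from $a_u$ and $a'_u$, and an edge from it to $b_u$. Then, for $\{u,v\}\in\Pi$,
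$$a_u\rightsquigarrow b_v\text{ in }G_*\iff\{u,v\}\notin Z.$$
For a good draw, $d\le3m^{3/2+3\delta}$. Hence, for large $m$, the algorithm makes at most $q$ queries, however the spare nodes are assigned.

#### The predictor

For any $Z'\subseteq\Pi$, define the *run with $Z'$* by executing the algorithm on $G_0$ with the following replies.

- A request $(a_u,b_v)$ or $(a'_u,b_v)$ with $\{u,v\}\in\Pi$ is answered "no path" if $\{u,v\}\in Z'$. Otherwise it is answered with the twin of its first node. Such a request *touches* $\{u,v\}$.
- Any other request is answered "edge" for an edge of $G_0$, and "no path" otherwise.
- At an equivalence query, list in a fixed order the pairs $(a_u,b_v)$ with $\{u,v\}\in\Pi$ for which reachability in the proposed graph disagrees with the condition $\{u,v\}\notin Z'$. If the list is empty, the run stops and *succeeds*. Otherwise return its first entry, which *touches* the corresponding couple.

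A run is abandoned if it exceeds $q$ queries or the algorithm's time bound.

**Lemma 12** *There is a polynomial time predictor that is given $\Pi$, a couple $f\in\Pi$, and $Z-\{f\}$, and guesses whether $f\in Z$. For a good draw and large $m$, it errs for at most $q$ couples $f$.*

For a good draw, the run with $Z$ succeeds. Indeed, its requests name at most $2q\le2m^2$ spare nodes, and $|\mathcal S|\le m^2$. Assign unnamed spare nodes to the members of $\mathcal S$. All the replies are then legal for the resulting $G_*$. Unless the run has already succeeded, the algorithm must therefore propose a correct graph within its bounds.

Next suppose that $Z'$ and $Z''$ differ only in $f$, and that neither run touches $f$. We claim that neither succeeds. The runs receive the same replies to requests. At an equivalence query their lists agree except for entries belonging to $f$, and at least one list has such an entry. If there were no other entries, that run would touch $f$. So both lists are nonempty, and both runs receive the first entry not belonging to $f$. The claim follows by induction on the queries.

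The predictor guesses $f\notin Z$ exactly when the run with $Z-\{f\}$ succeeds without touching $f$. By the claim, it is right whenever the run with $Z$ succeeds without touching $f$. That run touches at most $q$ couples. Q.E.D.

We now define two distributions on pairs $(f,B')$. In both, $f$ is a uniform couple and $B'$ is an undirected graph on $[m]$ without the edge $f$.

- In $\mathcal D_0$, the graph $B'$ is uniform.
- In $\mathcal D_1$, start with such a uniform graph and draw a Poisson number $J$ with mean $\lambda$. Draw $J$ independent random sets, each containing $f$ and containing each other element independently with probability $\rho$. Delete every edge that lies inside one of these sets.

**Lemma 13** *The predictor yields a randomized polynomial time algorithm that distinguishes $\mathcal D_0$ from $\mathcal D_1$ with error probability $o(1)$.*

The probability that two given distinct couples both lie in no club is at most $\exp(-2\lambda+\lambda\rho)=O(p^2)$. Hence $\mathbb E|\Pi|^2=O(p^2m^4)$. By Lemma 12 and the Cauchy–Schwarz inequality, the expected number of couples on which the predictor errs is at most
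$$q+\sqrt{\Pr[\text{the draw is not good}]\cdot\mathbb E|\Pi|^2}=o(pm^2).$$
For a uniform couple $f$, the probability that $f\in\Pi$ and the predictor errs is thus $o(p)$.

Let $E_0$ be the event $f\in Z$, and $E_1$ the event $f\in A-B$. Each has probability $p/2$, and $E_1$ implies $f\in\Pi-Z$. Conditioned on either event, the predictor is right with probability $1-o(1)$.

Let $B'$ be $B-\{f\}$ with all edges inside clubs containing $f$ deleted. Conditioned on $E_i$, the pair $(f,B')$ has distribution $\mathcal D_i$.

For fixed $f$, the clubs containing $f$ and the other clubs form independent Poisson processes. So under either event, the other clubs and $A-\{f\}$ have their unconditioned distribution and are independent of $B'$. Given $(f,B')$, we sample them ourselves. Then $Z-\{f\}$ consists of the edges of $B'$ lying in none of these clubs, and
$$\Pi=(A-\{f\})\cup(Z-\{f\})\cup\{f\}.$$
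We run the predictor on this input. All the sampling can be done in polynomial time to within total variation distance $o(1)$. Q.E.D.

#### The reduction

**Lemma 14** *Let $k=\lceil N^{1/2-\delta}\rceil$. There is a randomized polynomial time map that, up to total variation distance $o(1)$, takes a uniform graph on $N$ vertices to $\mathcal D_0$, and a graph with a planted independent set of size $k$ to $\mathcal D_1$.*

Choose $f$ uniformly and identify the input vertices with $[m]-f$. Draw $J$ as in $\mathcal D_1$. We may ignore the event $J>\log^2m$, which has probability $o(1)$. Put $\eta=\rho N/k=O(m^{-\delta})$.

Decide the edges between the two elements of $f$ and the other vertices by fair coins. Independently make each input vertex *active* with probability $4\eta J$. Give each active vertex that is adjacent to neither element of $f$ a uniform color from $\{1,\dots,J\}$. Between vertices of the same color, copy the input graph. Decide all other couples of input vertices by fair coins.

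A uniform input gives $\mathcal D_0$. For a planted input, fix $f$ and $J$. Define the *profile* of an input vertex to be its two adjacencies to $f$, together with a *label*:

- in our construction, the label is the singleton of its color if the vertex is both planted and colored, and is empty otherwise;
- in $\mathcal D_1$, the label is the set of indices of the random sets containing the vertex.

In both cases, given all the profiles, two input vertices are nonadjacent if their labels meet, and all other couples of input vertices are decided by independent fair coins. It remains to compare the distributions of the profiles.

The active planted vertices form a uniformly random set whose size has distribution $\mathrm{Bin}(k,4\eta J)$. We use the fact that $\mathrm{Bin}(\ell,\alpha)$ is within total variation distance $\alpha$ of the Poisson distribution with mean $\ell\alpha$ [3]. Since $k\eta=N\rho$, we may replace the distribution of the size by $\mathrm{Bin}(N,4\rho J)$ at a cost of $4\eta J+4\rho J=o(1)$. After this replacement the profiles are independent, as they are in $\mathcal D_1$.

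For one vertex, the two distributions now compare as follows.

- Each singleton label forces nonadjacency to both elements of $f$. It has probability $\rho$ in our construction and $\rho(1-\rho)^{J-1}$ in $\mathcal D_1$.
- Each of the four profiles with an empty label has probability $1/4-O(J\rho)$ in both.
- Larger labels have probability zero in our construction and total probability at most $J^2\rho^2$ in $\mathcal D_1$.

The squared Hellinger distance for one vertex is therefore $O(J^2\rho^2)$. Squared Hellinger distance is subadditive over independent coordinates, so for all the vertices it is
$$O(NJ^2\rho^2)=O(m^{-4\delta}\log^4m)=o(1).$$
Hence the total variation distance is $o(1)$ as well. Q.E.D.

Lemmas 13 and 14 together contradict the conjecture. This proves Theorem 11.

## 8 Comments

When $K\ge n$, the blocks are singletons and no mark is ever made. The tables and step 4(b) can then be omitted. What remains of *Narrow* is a nonrecursive substitute for *Find-Missing* with three correctness conditions, which may serve as the simpler version sought in [2].

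The twins in Theorem 11 serve only to make hints uninformative. With the twins removed, the same proof applies to DAGs when a request reveals only whether a pair is true. Under the conjecture, the intermediate nodes supplied by hints are therefore essential to the running time in Theorem 4, although by Theorem 9 they do not affect the order of the total number of queries.

We have not determined the best polynomial time bound for graphs with cycles. In particular, we do not know whether a number of queries polynomial in $d$ and $\log n$ can be achieved. The best constant factor in Theorem 4 is also open.

## References

[1] N. Alon, S. Moran, and S. Moran. *Sorting from counterexamples.* arXiv:2608.21579, 2026.

[2] D. Angluin. *Debugging a DAG efficiently.* Technical Report YALEU/DCS/RR-591, Yale University, 1987.

[3] A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95:473–480, 1984.

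[4] R. Ben Basat, M. Goldstein, and I. Segall. *Learning software constraints via installation attempts.* arXiv:1804.08902, 2018.

[5] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In *Proc. COLT*, 2013.

[6] N. Bshouty, S. Goldman, T. Hancock, and S. Matar. Asking questions to minimize errors. In *Proc. COLT*, 1993.

[7] C. Daskalakis, R. Karp, E. Mossel, S. Riesenfeld, and E. Verbin. *Sorting and selection in posets.* arXiv:0707.1532, 2007.

[8] J. Goldsmith and R. Sloan. New Horn revision algorithms. *Journal of Machine Learning Research*, 6:1919–1938, 2005.

[9] J. Goldsmith, R. Sloan, B. Szörényi, and G. Turán. *Theory revision with queries: Horn, read-once, and parity formulas.* ECCC Report TR03-039, 2003.

[10] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43:840–862, 1996.

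[11] F. K. Hwang. A method for detecting all defective members in a population by group testing. *Journal of the American Statistical Association*, 67:605–608, 1972.

[12] M. V. Janardhanan and L. Reyzin. *On learning a hidden directed graph with path queries.* arXiv:2002.11541, 2020.

[13] M. Jerrum. Large cliques elude the Metropolis process. *Random Structures and Algorithms*, 3:347–359, 1992.

[14] L. Kučera. Expected complexity of graph partitioning problems. *Discrete Applied Mathematics*, 57:193–212, 1995.

[15] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.
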